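# A Sharp Bernstein–von Mises Theorem for the Semi-Bayesian Nonparametric MMD Estimator: Applications in Goodness-of-Fit Testing and Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) compares data with a model that can only be simulated. Fazeli-Asl, Zhang and Lin estimate it by placing a Dirichlet process prior on the data distribution, and prove consistency without a rate. We determine the whole finite-sample law of their estimator. With $n$ observations, concentration parameter $a$ and $N$ atoms, the posterior law of the MMD is within $O(1/(a+n)+1/N)$ of the law of an explicit Gaussian norm, in every Wasserstein distance of finite order. The bound holds for every data set, model and bounded kernel. It involves no logarithm, no dimension and no eigenvalue of the covariance operator, and its order is optimal for every kernel. The proof rests on a Gaussian approximation, with the same features, for the norm of a shifted sum in Hilbert space. We also locate the detection boundary of the relative belief test and obtain a fast oracle inequality for posterior averages of generators.

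## 1. Introduction

Goodness-of-fit (GOF) tests and generative adversarial networks (GANs) both need a discrepancy that can be computed from samples, and the MMD is a standard choice. Fazeli-Asl, Zhang and Lin (2023), henceforth FZL, introduced a semi-Bayesian nonparametric (semi-BNP) estimator of it. Their main result, Theorem 2, identifies the limits of this estimator as the sample size or the prior concentration grows. Their test, however, uses prior quantiles and posterior probabilities, which these limits do not describe.

A distributional theorem faces two obstacles. First, the usual limit is a weighted chi-square law under the null hypothesis and a normal law under nondegenerate alternatives, and the user does not know which regime applies. Second, the sharp rates available in Hilbert space depend on eigenvalues of the covariance operator. For a kernel, these are unknown and vary greatly with the bandwidth and the dimension.

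This paper overcomes both obstacles. When $N\ge n$, we approximate the posterior law with error $O(1/n)$, against fluctuations that are typically of order $n^{-1/2}$. A single bound covers the null hypothesis and all alternatives, and depends on the kernel only through the diameter of its feature set.

Section 2 fixes notation and discusses earlier results. Section 3 states the main theorems. Sections 4 and 5 treat the relative belief (RB) test and GAN learning, and Section 6 concludes. The proofs are in the supplementary material.

## 2. Previous Work

### 2.1 The MMD Measure

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, whose norm is written $|\cdot|$. Put $\varphi(x)=k(x,\cdot)$. Our only further assumption is
$$0<D:=\sup_{x,x'}|\varphi(x)-\varphi(x')|<\infty .$$
The condition $|k|<K$ of FZL gives $D\le2\sqrt K$. Continuity and universality are not needed.

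For a distribution $P$, let $\mu_P$ and $\Sigma_P$ be the mean and covariance operator of $\varphi(V)$ with $V\sim P$, and let $G_P\sim N(0,\Sigma_P)$. Then $\mathrm{MMD}(P,P')=|\mu_P-\mu_{P'}|$ (Gretton et al., 2012), and $\operatorname{tr}\Sigma_P\le D^2/2$. The minimax rate for point estimation of the MMD is $n^{-1/2}$ (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026).

### 2.2 The Dirichlet Process and the Semi-BNP Estimator

The $N$-atom approximation of the Dirichlet process $DP(\theta,P)$, due to Ishwaran and Zarepour (2002), is $\sum_{\ell\le N}J_\ell\delta_{V_\ell}$. Here $J\sim\mathrm{Dirichlet}(\theta/N,\dots,\theta/N)$ and, independently, the $V_\ell$ are i.i.d. from $P$. We let $N=\infty$ denote the process itself.

Let $X_{1:n}$ and $Y_{1:m}$ be independent samples from $F_1$ and $F_2$, with empirical distributions $F_{1,n}$ and $F_{2,m}$. The prior $DP(a,H)$ has posterior $DP(a+n,H^*)$, where $H^*=(aH+nF_{1,n})/(a+n)$. Write $F_N^{pri}$ and $F_N^{pos}$ for their $N$-atom approximations. The estimators of FZL are $\mathrm{MMD}^2(F_N^{pri},F_{2,m})$ and $\mathrm{MMD}^2(F_N^{pos},F_{2,m})$.

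Theorem 2 of FZL shows that, as $N,m\to\infty$, the mean of the posterior estimator tends to $\mathrm{MMD}^2(H,F_2)$ if $a\to\infty$, and to $\mathrm{MMD}^2(F_1,F_2)$ if $n\to\infty$. It also gives limits for fixed $N$ and $m$. Dellaporta et al. (2022) prove expectation bounds of order $n^{-1/2}$ for a related posterior. Bernstein–von Mises theorems for the Dirichlet process go back to Lo (1983); see Ray and van der Vaart (2021) for function classes and for rates on the real line.

### 2.3 Gaussian Approximation

Most quantitative results for Hilbert norms use the Kolmogorov distance. Naumov et al. (2026) obtain the rate $n^{-1/2}$ for balls with bounded centers, given fourth moments and a lower bound on the fifth eigenvalue; see also Zhilova (2026) for ellipsoids. Chakraborty and Das (2026) treat centered balls and the MMD, with rate $n^{-1/8}$ when two eigenvalues are bounded below. Without eigenvalue conditions, Huang et al. (2023) obtain $n^{-1/14}$ under bounded moment ratios.

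For Wasserstein distances, the optimal rate on the line is due to Rio (2009) and Bobkov (2018). Couplings of whole vectors must pay for the dimension (Zhai, 2018; Eldan et al., 2020), and fourth moments alone give no universal rate in Hilbert space (Fang et al., 2026). Proposition 6 below shows that the distance to any fixed point nevertheless converges at the one-dimensional rate. We know of no earlier bound of this kind that is uniform in the center and the covariance.

## 3. The Law of the Semi-BNP MMD Estimator

We write $W_p(\xi,\xi')$ for the $p$-Wasserstein distance between the laws of two real random variables. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $C_p=Cp^C$. Put
$$\rho^2_{\theta,N}=\frac{\theta+N}{(\theta+1)N},\qquad \rho^2_{\theta,\infty}=\frac1{\theta+1}.$$
This quantity lies between the maximum and the sum of $1/(\theta+1)$ and $1/N$.

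**Theorem 1.** *For all $a>0$, $N\in\mathbb N\cup\{\infty\}$, $H$, $h\in\mathcal H$ and $p\ge1$,*
$$W_p\big(|h+\mu_{F_N^{pri}}-\mu_H|,\ |h+\rho_{a,N}G_H|\big)\le C_pD\rho_{a,N}^2 .$$

The choice $h=\mu_H-\mu_{F_{2,m}}$ describes the prior-based estimator. The next theorem, our main result, describes the posterior-based one.

**Theorem 2.** *Let $a\ge0$, $n,m\ge1$, $N\in\mathbb N\cup\{\infty\}$, $p\ge1$ and $\rho=\rho_{a+n,N}$.*

*i. (Posterior law.) For every $H$, and conditionally on any values of the two samples,*
$$W_p\big(\mathrm{MMD}(F_N^{pos},F_{2,m}),\ |\mu_{H^*}-\mu_{F_{2,m}}+\rho\,G_{H^*}|\big)\le C_pD\rho^2 .\tag{1}$$

*ii. (Optimality.) For every kernel and all $a,N,m$ and $n\ge2$, there are $H$ and sample values for which the left side of (1) is at least $cD\rho^2$.*

*iii. (Unconditional law.) Let $\bar H=(aH+nF_1)/(a+n)$, and let $\mathbb G$ be centered Gaussian with covariance*
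$$\rho^2\Sigma_{\bar H}+\frac{n}{(a+n)^2}\Sigma_{F_1}+\frac1m\Sigma_{F_2}.$$
*When the samples are random as well,*
$$W_p\big(\mathrm{MMD}(F_N^{pos},F_{2,m}),\ |\mu_{\bar H}-\mu_{F_2}+\mathbb G|\big)\le C_pD\,(\rho^2+1/m).$$

Part (iii) contains both limits in expectation of FZL, since $\bar H\to H$ as $a\to\infty$ and $\bar H\to F_1$ as $n\to\infty$. It strengthens them to convergence in every $L^p$, and covers all intermediate ratios $a/n$.

No Kolmogorov bound tending to zero can hold in the generality of (1). Take $a=0$, $N=\infty$ and $F_2=\delta_x$, with one observation at $x'$ and the others at $x$. After multiplication by $n/|\varphi(x)-\varphi(x')|$, the two variables in (1) converge to an exponential variable and to $|N(1,1)|$, respectively.

We close the section with two consequences.

**Corollary 3.** *In the setting of Theorem 2:*

*i. With $\epsilon=\rho^2+1/m$, unconditionally,*
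$$W_p\big(\mathrm{MMD}^2(F_N^{pos},F_{2,m}),\ |\mu_{\bar H}-\mu_{F_2}+\mathbb G|^2\big)\le C_pD\epsilon\,\big(\mathrm{MMD}(\bar H,F_2)+D\sqrt\epsilon\big).$$

*ii. Let $\tilde F_N=H^*+(1+\frac{a+n}N)^{-1/2}(F_N^{pos}-H^*)$. Conditionally on the samples,*
$$W_p\big(\mathrm{MMD}(\tilde F_N,F_{2,m}),\ \mathrm{MMD}(F_\infty^{pos},F_{2,m})\big)\le\frac{C_pD\rho}{\sqrt{a+n+1}}.$$

By (1), the $N$-atom scheme inflates the Gaussian fluctuation by the factor $\sqrt{1+(a+n)/N}$. This factor tends to one only if $N\gg a+n$. The correction in part (ii) reproduces the exact posterior up to $o(n^{-1/2})$, however slowly $N$ grows.

## 4. The GOF Test with RB Ratio

Fix $a>0$ and $\alpha\in(0,1)$. Let $d_\alpha$ be the lower $\alpha$-quantile of $\mathrm{MMD}(F_N^{pri},F_{2,m})$ given $Y_{1:m}$. FZL compute by simulation, typically with $\alpha=0.05$, the ratio
$$RB=\alpha^{-1}\Pr\big(\mathrm{MMD}(F_N^{pos},F_{2,m})\le d_\alpha\mid X_{1:n},Y_{1:m}\big).$$
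Given the samples, let $z_u$ be the lower $u$-quantile of $|\mu_H-\mu_{F_{2,m}}+\rho_{a,N}G_H|$. Let $\Psi$ be the distribution function of the Gaussian norm in (1).

**Corollary 4.** *i. Let $0<\eta<\min(\alpha,1-\alpha)$ and $\Delta=CD\rho_{a,N}^2\log^C(e/\eta)$. For all sample values,*
$$\Psi(z_{\alpha-\eta}-\Delta)-\eta\ \le\ \alpha\,RB\ \le\ \Psi(z_{\alpha+\eta}+\Delta)+\eta .$$

*ii. Fix $H=F_2$ with $\Sigma_{F_2}\ne0$, and let $c_\alpha$ be the $\alpha$-quantile of $|G_{F_2}|$. Suppose that $a\to\infty$, that $\min(n,N,m)/a\to\infty$, and that $F_1$ varies so that $\sqrt a\,\mathrm{MMD}(F_1,F_2)\to c_*$. Then, in probability, $RB\to1/\alpha$ if $c_*<c_\alpha$, and $RB\to0$ if $c_*>c_\alpha$.*

In this regime the prior sets the resolution of the test. Departures asymptotically smaller than $c_\alpha/\sqrt a$ yield maximal evidence for the null hypothesis, however large the sample is.

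## 5. The Semi-BNP Estimator in GAN Learning

Let $\{F_\omega:\omega\in\mathcal W\}$ be any family of generator distributions. Let $\omega^*$ minimize $\mathrm{MMD}(F_N^{pos},F_\omega)$, and assume that it is a measurable function of the atoms and weights of $F_N^{pos}$. As in Dellaporta et al. (2022), the embedding of the generator is used exactly.

Their Theorem 3, and Lemma 4 of FZL with $N=n$, bound the excess MMD of one draw by $O(n^{-1/2})$ for fixed $a$. Under misspecification, this order is the classical barrier for rules that select one element of a nonconvex model (Juditsky et al., 2008). As a complement to Theorem 2, we show that averaging the draws removes the barrier.

**Lemma 5.** *Let $n\ge2$, $N\le n$ and $\bar F=E[F_{\omega^*}\mid X_{1:n}]$. Then*
$$E\,\mathrm{MMD}^2(F_1,\bar F)\le\inf_{\omega}\mathrm{MMD}^2(F_1,F_\omega)+\frac{6D^2}N+\frac{2aD^2}{a+n}.$$

For fixed $a$, $N=n$ and a model at positive distance from $F_1$, the excess MMD is thus $O(1/n)$. No optimization over mixtures of generators is needed.

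## 6. Conclusion

The posterior of the semi-BNP estimator is the law of a shifted Gaussian norm, up to a worst-case error of exact order $D\rho^2_{a+n,N}$ for each fixed $p$. We have not made the absolute constants explicit or optimized their growth in $p$. Those refinements, and a version for unbounded kernels under moment conditions, are left for future work.

# Supplementary Material

## A. Technical Proofs

We write $\|\xi\|_q=(E|\xi|^q)^{1/q}$, and $x\lesssim y$ means $x\le Cp^Cy$.

### A.1 The Norm of a Shifted Sum

The notation of this subsection is local to it.

**Proposition 6.** *Let $X_1,\dots,X_n$ be i.i.d. centered vectors with covariance $\Sigma$ in a real separable Hilbert space. Suppose that, for some $B>0$,*
$$\operatorname{tr}\Sigma\le B^2,\qquad E\big[\langle u,X_1\rangle^2e^{|X_1|/B}\big]\le4\langle u,\Sigma u\rangle\quad\text{for all }u.\tag{2}$$
*This holds in particular if $|X_1|\le B$. If $G\sim N(0,n\Sigma)$, then for all $h$ and $p\ge1$,*
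$$W_p\Big(\Big|h+\sum_{i=1}^nX_i\Big|,\ |h+G|\Big)\le C_pB.$$

We use Lindeberg's replacement method. Derivatives in a fixed number of leading eigendirections are removed by ordinary Gaussian integration by parts. The remaining ones are removed by a Malliavin-type integration by parts, along a vector field that flattens the leading eigenvalues. This flattening eliminates the spectral conditions.

Three other devices are borrowed. The small-ball estimate uses Esseen's smoothing argument. Matching third moments by a vector with a Gaussian component follows Zhilova (2020); a related Bernoulli thinning appears in Aronow and Lopatto (2026). The passage to $W_p$ is a one-dimensional form of the argument of Peyre (2018).

**Setup.** We may take $B=1$, $p\ge2$ an integer, and $n\ge2$, the case $n=1$ being immediate. Put $q=40p$ and $r=4q$. Orthogonal projections preserve (2). By approximation, and by adding zero coordinates if necessary, we may therefore work in $\mathbb R^d$ with $d>r$ and
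$$\Gamma:=n\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d).$$

Let $\Pi$ project onto the first $r$ coordinates, and put $\Pi'=I-\Pi$ and $\kappa=1+\lambda_r$. Define nonnegative diagonal contractions $A_0,A_1$ by
$$(A_0^2)_{jj}=(A_1^2)_{jj}=\frac{\kappa}{1+\lambda_j}\quad(j\le r),\qquad (A_0^2)_{jj}=1,\quad (A_1^2)_{jj}=\frac{\lambda_j}\kappa\quad(j>r).$$
Set $\tau_i^2=|A_ih|^2+\operatorname{tr}A_i(\Gamma+\Pi)A_i$ and $\sigma^2=\kappa\tau_1^2/\tau_0^2$. The definitions give
$$\begin{gathered}1\le\kappa\le\tau_1^2\le\tau_0^2,\qquad\sigma^2\le\kappa,\qquad A_i\Gamma A_i\preceq\kappa I,\\ \sum_{j>r}(h_j^2+\lambda_j)\le\tau_0^2,\qquad\sum_{j>r}\lambda_j(h_j^2+\lambda_j)\le\sigma^2\tau_0^2 .\end{gathered}\tag{3}$$

Independently, let $\chi_i$ equal $2$ with probability $1/8$ and $0$ otherwise, and let $G_i\sim N(0,\Sigma/2)$. Call a centered vector $\xi$ *light* if
$$E[\langle u,\xi\rangle^2e^{|\xi|/2}]\le C_0\langle u,\Sigma u\rangle\quad\text{for all }u.$$
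Fix an absolute $C_0\ge1$ for which $X_i$, $\chi_iX_i$, $G_i$ and $\chi_iX_i+G_i$ are light. For the first two this follows from (2). For $G_i$ it follows from Cauchy–Schwarz and $\operatorname{tr}\Sigma\le1$, and for the sum from independence.

Let $c_0=1/(8C_0)$. Let $U$ have i.i.d. first $r$ coordinates and zero remaining ones. Each of the first $r$ is $2r^{3/2}/c_0$ times a variable with density proportional to $(\sin x/x)^{2r}$. The characteristic function of $\Pi U$ on $\mathbb R^r$ vanishes for $|\omega|>c_0$. Also $\|U\|_r\lesssim1$, since $\int|x|^r(\sin x/x)^{2r}dx\le4$ and $\int(\sin x/x)^{2r}dx\ge r^{-1/2}$. Let $G_0\sim N(0,\Pi)$.

For $t\in[0,1/2]$, a *$t$-hybrid* is a sum of independent terms
$$y=h+U+G_0+S .$$
Here $S$ is a sum of at most $2n$ independent light vectors $\xi_i$, its covariance is $c_1\Gamma$ with $c_1\in[1/2,1]$, and some of the $\xi_i$ are Gaussian with total covariance $t\Gamma$. Thus $y$ contains two independent summands $G',G''\sim N(0,(t\Gamma+\Pi)/2)$, independent of the remainder.

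In Lemmas 7–9, fix a $t$-hybrid $y$, a vector $v$ and $\varepsilon\in[0,1]$. Put
$$z=y+\varepsilon v,\qquad R=|z|,\qquad s=(1+t\sigma^2)^{1/2}.$$
The letter $M$ stands for $(1+|v|)^C$, with a varying absolute exponent.

**Lemma 7.** *For $(A,\tau)=(A_0,\tau_0)$ or $(A_1,\tau_1)$, and every $u$,*
$$\|Az\|_q\lesssim M\tau,\qquad\big\||Az|^{-1}\big\|_q\lesssim M/\tau,\qquad\|\langle z-h,u\rangle\|_q\lesssim M|u|+\langle u,\Gamma u\rangle^{1/2}.$$

*Proof.* Rosenthal's inequality in Hilbert space (Pinelis, 1994) states that independent centered $T_i$ satisfy, for $\nu\ge2$,
$$\Big\|\sum T_i\Big\|_\nu\le C\nu\Big[\Big(\sum E|T_i|^2\Big)^{1/2}+\Big(\sum E|T_i|^\nu\Big)^{1/\nu}\Big].$$
Let $L$ be a linear contraction, and let $T_i$ be a function of $\xi_i$ with $|T_i|\le|L\xi_i|(1+|\xi_i|)$. Lightness gives $\sum E|T_i|^\nu\le(C\nu)^{2\nu}\operatorname{tr}L\Gamma L^\top$. Hence
$$\Big\|\sum(T_i-ET_i)\Big\|_{2q}\lesssim1+(\operatorname{tr}L\Gamma L^\top)^{1/2}.\tag{4}$$
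Taking $T_i=A\xi_i$ and $T_i=\langle u,\xi_i\rangle/|u|$ proves the first and third claims.

For the second, expand
$$|A(h+S)|^2=|Ah|^2+2\langle S,A^2h\rangle+\sum_i|A\xi_i|^2+\sum_{i\ne j}\langle A\xi_i,A\xi_j\rangle .$$
Its mean is at least $(\tau^2-r)/2$. By (3) and (4), $\|\langle S,A^2x\rangle\|_{2q}\lesssim\sqrt\kappa|Ax|$ for fixed $x$. By (4), the centered diagonal sum has $L^{2q}$ norm $\lesssim\tau$.

For the off-diagonal sum we use the usual decoupling. It is four times the average, over subsets $I$, of $\langle\sum_{I}A\xi_i,\sum_{I^c}A\xi_j\rangle$. By Jensen's inequality its norm is at most $4\|\langle S,A^2S'\rangle\|_{2q}\lesssim\sqrt\kappa\,\tau$, where $S'$ is an independent copy of $S$.

Since $|A(h+S)|\le|Az|+|\varepsilon v+U+G_0|$, we obtain $\tau^2\le4|Az|^2+\mathcal E$ with $\mathcal E\ge0$ and $\|\mathcal E\|_{2q}\lesssim M\sqrt\kappa\,\tau$. Distinguishing whether $|Az|\ge\tau/4$ gives
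$$\frac{\tau}{|Az|}\le4+\frac{2\mathcal E}{\tau|Az|}.$$
It therefore suffices to prove $\||Az|^{-1}\|_{2q}\le C/\sqrt\kappa$.

For $|\omega|\le c_0$, Taylor's formula and lightness give
$$|Ee^{\mathrm i\langle\omega,\xi_i\rangle}|\le\exp\big(-\tfrac12E\langle\omega,\xi_i\rangle^2+\tfrac13C_0c_0\langle\omega,\Sigma\omega\rangle\big).$$
The product over $i$ is at most $e^{-\langle\omega,\Gamma\omega\rangle/8}$. Because of $U$, the characteristic function of $\Pi z$ is thus bounded on all of $\mathbb R^r$ by $2e^{-\langle\omega,(\Gamma+\Pi)\omega\rangle/8}$. By Fourier inversion, $\tilde z=(z_j/\sqrt{1+\lambda_j})_{j\le r}$ has density at most $C^r$. So $\Pr(|\tilde z|\le x)\le(Cx)^r$, and $\||\tilde z|^{-1}\|_{r/2}\le C$. Finally, $|Az|\ge\sqrt\kappa|\tilde z|$ and $r/2=2q$. ∎

Our test functions are $f_b(x)=(1+e^{(x-b)/4})^{-1}$, for $b\in\mathbb R$. With $g_b=-f_b'$, they satisfy
$$\int g_b(x)\,db=1,\qquad|f_b^{(i)}|\le Cg_b\ \ (1\le i\le4),\qquad g_b(x+x')\le e^{|x'|/4}g_b(x).\tag{5}$$
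For a function $I(b)$ and a number $\Theta$, write $I\prec\Theta$ if
$$|I(b)|\le E[g_b(R)\,W]\quad\text{for all }b,$$
where $W\ge0$ does not depend on $b$ and $\|W\|_p\lesssim M\Theta$. The weights $W$ constructed below are jointly measurable in $(v,\varepsilon)$. Put $\Lambda=A_1^2=\operatorname{diag}(\ell_j)$.

**Lemma 8.** *Let $1\le i\le4$, $0\le l\le4$ and $i\le\nu\le7$ be integers. Let $Z$ be a function of $G''$ with $\|Z\|_q\lesssim1$. For fixed $u$, put $[u]=\max_{0\le m\le3}\|\langle z,\Lambda^mu\rangle\|_q$. Then*
$$E\big[Zf_b^{(i)}(R)R^{-\nu}\langle z,u\rangle^l\big]\prec s^{1-i}\tau_0^{-\nu}[u]^l .$$

*Proof.* Note that $R\ge|A_0z|$. If $t\sigma^2\le1$, the claim follows from (5), Lemma 7 and Hölder's inequality. Assume now that $t\sigma^2>1$.

Put $x=z-G'$, $R_1=|A_1z|$ and $\gamma_j=\operatorname{Var}G_j'$. Let $\mathcal D=\langle\Lambda z,\nabla_z\rangle$, acting with $x$ fixed, and define
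$$\delta=\sum_{j:\ell_j>0}\ell_j\Big(\frac{z_j(z_j-x_j)}{\gamma_j}-1\Big),\qquad\mathcal Tw=(\delta-\mathcal D)\Big(\frac{Rw}{R_1^2}\Big).$$
Integration by parts in $G'$ gives $E[Z\,\mathcal DF]=E[ZF\delta]$. Since $\mathcal DR=R_1^2/R$, applying this $i-1$ times yields
$$E[Zf_b^{(i)}(R)w]=E[Zf_b'(R)\,\mathcal T^{i-1}w],\qquad w=R^{-\nu}\langle z,u\rangle^l.\tag{6}$$
The integrations are legitimate coordinate by coordinate. Almost every line parallel to an axis avoids the set $\{\Pi z=0\}$, which contains all singularities, and Lemma 7 gives integrability.

The definitions imply $\ell_j/\gamma_j\le2/(t\kappa)$ and $\sum\ell_j^2\le\tau_1^2/\kappa$. With $Z_j=G'_j/\sqrt{\gamma_j}$,
$$\delta=\sum_j\frac{\ell_jx_j}{\sqrt{\gamma_j}}Z_j+\sum_j\ell_j(Z_j^2-1).$$
Given $x$, this is a centered Gaussian polynomial of degree two, with variance at most $2|A_1x|^2/(t\kappa)+2\tau_1^2/\kappa$. For $m=1,2$,
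$$|\mathcal D^m\delta|=\Big|\sum_j\frac{\ell_j^{m+1}}{\gamma_j}(2^mz_j^2-x_jz_j)\Big|\le\frac{C(|A_1z|^2+|A_1x|^2)}{t\kappa}.$$
Put $\bar\delta=1+\max_{0\le m\le2}|\mathcal D^m\delta|^{1/(m+1)}$. We have $\|A_1x\|_q\le\|A_1z\|_q+\|A_1G'\|_q\lesssim M\tau_1$ and $\tau_1^2\ge t\kappa$. Gaussian hypercontractivity therefore gives
$$\|\bar\delta\|_q\lesssim M\tau_1/\sqrt{t\kappa}.$$

Next, $|\mathcal D^mR^2|\le2^mR^2$, $|\mathcal D^mR_1^2|\le2^mR_1^2$ and $\mathcal D^m\langle z,u\rangle=\langle z,\Lambda^mu\rangle$. By the product rule,
$$|\mathcal T^{i-1}w|\le CR^{\,i-1-\nu}\big(\bar\delta/R_1^2\big)^{i-1}\max_{m\le3}|\langle z,\Lambda^mu\rangle|^l .$$
The power of $R$ is negative. Together with $Z$, the right side has at most 21 factors, counted with multiplicity, and each is controlled in $L^q=L^{40p}$. By Hölder's inequality, (6) is
$$\prec\tau_0^{-\nu}\Big(\frac{\tau_0}{\tau_1\sqrt{t\kappa}}\Big)^{i-1}[u]^l=\tau_0^{-\nu}(\sigma\sqrt t)^{1-i}[u]^l .$$
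Since $\sigma\sqrt t\ge s/\sqrt2$, the lemma follows. ∎

Write $u=\Pi'v$, and define
$$\alpha^2=\frac1{\tau_0^2}\Big(\sum_{m=0}^3\langle h,\Lambda^mu\rangle^2+\langle u,\Gamma u\rangle\Big),\qquad\beta=\frac{|u|}{\tau_0},$$
$$Q_j(v)=\sum_{i\le r}\frac{v_i^2}{(1+t\lambda_i)^{(j-1)/2}}+\frac{\alpha^2}{s^{j-1}}+\beta^2 .$$

**Lemma 9.** *For $j\in\{3,4\}$, the directional derivative in $z$ satisfies $E[\partial_v^jf_b(|z|)]\prec Q_j(v)$.*

*Proof.* By (3), $\alpha+\beta\le C|u|$. By Lemma 7, $[u]\lesssim M\tau_0(\alpha+\beta)$. Put $\gamma=\alpha/s+\beta$.

For $1\le m\le4$, induction shows that $\partial_u^mf_b(R)$ is a linear combination, with absolute coefficients, of terms
$$f_b^{(i)}(R)\langle z,u\rangle^l|u|^{m-l}R^{\,i-m-l},\qquad1\le i\le m,\quad(2i-m)_+\le l\le m.$$
Multiply such a term by a variable $Z$ as in Lemma 8. Its expectation is then
$$\prec s^{1-i}\tau_0^{\,i-m}(\alpha+\beta)^l|u|^{m-l}.$$
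There are three cases.

- If $i=m$, then $l=m$, and this bound is at most $C|u|\gamma^{m-1}$.
- If $i=m-1$, then $l\ge m-2$, and it is at most $C|u|\beta\gamma^{m-2}$.
- If $i\le m-2$, it is at most $C|u|^{m-2}\beta^2$.

Hence $E[Z\,\partial_u^mf_b(R)]\prec\gamma^{m-1}+\beta^2$.

Let $\zeta^2=\sum_{i\le r}v_i^2/(1+t\lambda_i)$, so that $\zeta\le|v|$. Integration by parts in $G''$ gives
$$E[\partial_{\Pi v}^{\,\nu}F(z)]=(\sqrt2\zeta)^\nu E[\mathrm{He}_\nu(Z_0)F(z)].$$
Here $\mathrm{He}_\nu$ is the Hermite polynomial, and $Z_0$ is a standard normal linear function of $G''$. The identity is justified as for (6).

Now expand $\partial_v^j=(\partial_{\Pi v}+\partial_u)^j$. A term with $m\ge1$ factors $\partial_u$ is $\prec\zeta^{j-m}(\gamma^{m-1}+\beta^2)$. In the term with $m=0$, integrate by parts $j-1$ times and use $|\partial_{\Pi v}f_b(R)|\le|v|g_b(R)$; it is $\prec\zeta^{j-1}$. Altogether,
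$$E[\partial_v^jf_b(R)]\prec\zeta^{j-1}+\gamma^{j-1}+\beta^2.$$
For $j=3$ the right side is at most $CQ_3(v)$. For $j=4$, use $\zeta^3\le\sqrt r\,|v|\sum_{i\le r}v_i^2(1+t\lambda_i)^{-3/2}$ and $\gamma^3\le C|v|(\alpha^2/s^3+\beta^2)$. ∎

Set $\lambda_0=\sigma^2$ and
$$\psi_j(t)=1+\sum_{i=0}^r\frac{\lambda_i}{(1+t\lambda_i)^{(j-1)/2}}.$$
Let $\mathcal L$ be four times a standard logistic variable, independent of everything else.

**Lemma 10.** *Let $y$ be a $t$-hybrid and $j\in\{3,4\}$. Let $\xi,\xi'$ be light, independent of $y$, and have equal moments up to order $j-1$. Then*
$$W_p\big(|y+\xi|+\mathcal L,\ |y+\xi'|+\mathcal L\big)\lesssim\psi_j(t)/n.$$

*Proof.* The two distribution functions are $\Phi_0(b)=Ef_b(|y+\xi|)$ and $\Phi_1(b)=Ef_b(|y+\xi'|)$. Expand both about $y$, with integral remainder of order $j$. The segments involved avoid the origin almost surely, and the derivatives are integrable by Lemma 7. The terms of order below $j$ cancel.

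Apply Lemma 9 to the remainders, conditionally on $v=\xi$ or $v=\xi'$. By (5), $g_b(R)\le e^{|v|/4}g_b(|y|)$, and $Me^{|v|/4}\le Ce^{|v|/2}$. Averaging the weights over $v$ and $\varepsilon$, and using Minkowski's inequality, we obtain
$$|\Phi_1(b)-\Phi_0(b)|\le E[g_b(|y|)W],\qquad\|W\|_p\lesssim\sum_{v\in\{\xi,\xi'\}}E[e^{|v|/2}Q_j(v)].$$
Since $Q_j$ is a sum of squared linear forms, lightness bounds each expectation by $C_0\operatorname{tr}(Q_j\Gamma)/n$. By (3), the traces against $\Gamma$ of the forms $\alpha^2$ and $\beta^2$ are at most $4\sigma^2$ and $1$. Thus $\|W\|_p\lesssim\psi_j(t)/n$.

Let $\Phi_\vartheta=(1-\vartheta)\Phi_0+\vartheta\Phi_1$. By (5), independence and $E|\xi|+E|\xi'|\le C$, we have $\Phi_\vartheta'(b)\ge c\,Eg_b(|y|)>0$. Implicit differentiation and Hölder's inequality give
$$\int_0^1|\partial_\vartheta\Phi_\vartheta^{-1}(x)|^pdx=\int\frac{|\Phi_1-\Phi_0|^p}{(\Phi_\vartheta')^{p-1}}\,db\le c^{1-p}\int E[g_b(|y|)W^p]\,db=c^{1-p}EW^p.$$
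As $W_p$ is the $L^p$ distance between quantile functions, integration over $\vartheta\in[0,1]$ finishes the proof. ∎

**Proof of Proposition 6.** Adding $U+G_0$ inside the norm and $\mathcal L$ outside it moves each law by $\lesssim1$ in $W_p$. We then replace the summands in two rounds.

First replace $X_i$ by $\chi_iX_i+G_i$, for $i=1,\dots,n$. Moments agree up to order three, because $E\chi_i^2=1/2$ and $E\chi_i^3=1$. At step $i$, the other terms form a hybrid with $t=(i-1)/(2n)$ and $c_1=1-1/n$. All $\lambda_l$, including $\lambda_0$, are at most $n+1$. By Lemma 10, the total cost is
$$\lesssim\frac1n\sum_{i=0}^{n-1}\psi_4\Big(\frac i{2n}\Big)\le1+\sum_{l=0}^r\Big(\frac{\lambda_l}n+2\int_0^\infty\frac{\lambda_l\,dt}{(1+t\lambda_l)^{3/2}}\Big)\le1+6(r+1).$$

Then replace each $\chi_iX_i$ by an independent $N(0,\Sigma/2)$ vector. Moments agree up to order two, and the other terms form a hybrid with $t=1/2$ and $c_1=1-1/(2n)$. The total cost is $\lesssim\psi_3(1/2)\le1+2(r+1)$. The final sum has law $N(0,\Gamma)$. ∎

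### A.2 Proof of Theorem 1

Scale so that $D=1$. Write $\rho=\rho_{a,N}$ and $Z=\mu_{F_N^{pri}}-\mu_H$. If $a<1$, then $\rho^2\ge1/2$, and the distance is at most $\|Z\|_p+\|G_H\|_p\lesssim1$.

Let $a\ge1$ and $N<\infty$. Write $J_\ell=\gamma_\ell/T$, where the $\gamma_\ell$ are i.i.d. $\mathrm{Gamma}(a/N,1)$. Their sum $T\sim\mathrm{Gamma}(a,1)$ is independent of $Z$. Then
$$S:=\frac TaZ=\sum_{\ell=1}^N\frac{\gamma_\ell}a\big(\varphi(V_\ell)-\mu_H\big)$$
is an i.i.d. sum with covariance $b\Sigma_H$, where $b=1/a+1/N=\rho^2(1+1/a)$.

The summands satisfy (2) with $B=4b$. Indeed, their second moment is at most $b/N\le b^2$, and with $x=1/(4ab)=1/(4(1+a/N))$,
$$\frac{E[\gamma_1^2e^{x\gamma_1}]}{E\gamma_1^2}=(1-x)^{-a/N-2}\le e^{2x(a/N+2)}\le e.$$
Proposition 6 gives $W_p(|h+S|,|h+\sqrt b\,G_H|)\lesssim\rho^2$.

With $h=0$, this also shows $\|Z\|_p\le\|S\|_p\lesssim\rho$. Consequently
$$\|S-Z\|_p=\|T/a-1\|_p\|Z\|_p\lesssim\rho/\sqrt a\lesssim\rho^2.$$
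Since $0\le\sqrt b-\rho\le\rho/(2a)\le\rho^2$, the claim follows for finite $N$.

For $N=\infty$, note that each moment of $|h+Z|^2$ is the expectation of a bounded function of finitely many draws from $F_N^{pri}$. As $N\to\infty$, the partition recording which draws use the same atom converges to that of the Dirichlet process. In both cases the blocks carry i.i.d. labels from $H$. So all moments converge, and boundedness gives convergence in $W_p$. ∎

### A.3 Proof of Theorem 2

Scale so that $D=1$, and put $\theta=a+n$. Part (i) is Theorem 1 with $(\theta,H^*)$ in place of $(a,H)$.

For (ii), choose $x,x'$ with $\delta=|\varphi(x)-\varphi(x')|\ge1/2$. Put all $Y_j$ at $x$, and let $H$ and the $X_i$ be supported on $\{x,x'\}$. The attainable values of $\pi=H^*\{x'\}$ include $0$ and $1$, with gaps at most $1/\theta$. Since $\theta\ge2$, we can arrange
$$\rho^2/4\le\pi\le\rho^2/4+1/\theta\le\min(3/4,\,2\rho^2).$$
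The posterior MMD equals $\delta F_N^{pos}\{x'\}$, with mean $\delta\pi$. The Gaussian norm is $\delta|\pi+\varsigma g|$, where $g\sim N(0,1)$ and $\varsigma=\rho\sqrt{\pi(1-\pi)}\ge\rho^2/4$. The two means differ by
$$2\delta\,E(\varsigma g-\pi)_+\ge\rho^2E(g/4-2)_+=c\rho^2,$$
and this difference is a lower bound for every $W_p$.

For (iii), we repeatedly use the fact that a uniform bound on conditional $W_p$ distances also bounds the unconditional distance. By (i), we may replace the estimator by $|\mu_{H^*}-\mu_{F_{2,m}}+\rho G_{H^*}|$. Put $w=n/\theta$, and let $g_0,\dots,g_n$ be independent standard normal variables. Given the data, $G_{H^*}$ has the law of
$$\sqrt{1-w}\,G_H+\frac1{\sqrt\theta}\sum_{i=1}^ng_i\big(\varphi(X_i)-\mu_{F_{1,n}}\big)+\sqrt{w(1-w)}\,g_0(\mu_{F_{1,n}}-\mu_H).$$
Replacing $\mu_{F_{1,n}}$ by $\mu_{F_1}$ here costs $\lesssim\sqrt{w/n}=\theta^{-1/2}\lesssim\rho$ in $L^p$. After multiplication by $\rho$, the cost is $\lesssim\rho^2$. The vector inside the norm becomes
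$$\mu_{\bar H}-\mu_{F_{2,m}}+\sum_{i=1}^n\chi_i\big(\varphi(X_i)-\mu_{F_1}\big)+\rho\sqrt{1-w}\,\big(G_H+\sqrt w\,g_0(\mu_{F_1}-\mu_H)\big),$$
where $\chi_i=1/\theta+\rho g_i/\sqrt\theta$.

Both coefficients in $\chi_i$ are at most $2\rho^2$. For $B=C\rho^2$ we therefore have $Ee^{2|\chi_i|/B}\le4$. Together with $E\chi_i^4\le3(E\chi_i^2)^2$ and Cauchy–Schwarz, this gives (2).

Apply Proposition 6 to the sum over $i$, conditionally on all other terms. Apply it again to $\mu_{F_2}-\mu_{F_{2,m}}$, with $B=1/m$. The resulting Gaussian vector has the stated covariance, because
$$\Sigma_{\bar H}=(1-w)\Sigma_H+w\Sigma_{F_1}+w(1-w)(\mu_{F_1}-\mu_H)^{\otimes2}.\qquad∎$$

### A.4 Proof of Corollary 3

For (i), couple the two variables $R,R'$ of Theorem 2(iii) optimally in $L^{2p}$. Then $\|R^2-R'^2\|_p\le\|R-R'\|_{2p}\|R+R'\|_{2p}$. The claim follows from $E|\mathbb G|^2\le3D^2\epsilon$ and $\epsilon\le2$.

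For (ii), put $\rho_\infty=(a+n+1)^{-1/2}$ and $h=\mu_{H^*}-\mu_{F_{2,m}}$. The shrinkage factor is $\lambda=\rho_\infty/\rho$. Apply Theorem 1 to the posterior with shift $h/\lambda$, and multiply by $\lambda$. This places $\mathrm{MMD}(\tilde F_N,F_{2,m})$ within $C_pD\rho\rho_\infty$ of $|h+\rho_\infty G_{H^*}|$. By (1), the exact posterior is within $C_pD\rho_\infty^2$ of the same law. ∎

### A.5 Proof of Corollary 4

Apply Theorems 1 and 2(i) with $p=\log(e/\eta)$, noting that $\rho_{a+n,N}\le\rho_{a,N}$. By Markov's inequality, each estimator can be coupled with its Gaussian norm so that they differ by more than $\Delta/2$ with probability at most $\eta$. The prior coupling gives
$$z_{\alpha-\eta}-\Delta/2\le d_\alpha\le z_{\alpha+\eta}+\Delta/2,$$
and the posterior coupling then gives (i).

In (ii), we have $\sqrt a\,\Delta\to0$ and $\sqrt a\,\rho_{a,N}\to1$, while $\sqrt a\,|\mu_{F_2}-\mu_{F_{2,m}}|\to0$ in probability. The distribution function of $|G_{F_2}|$ is continuous and strictly increasing on $[0,\infty)$. Hence $\sqrt a\,z_u\to c_u$ in probability, and $c_u$ is continuous in $u$. Moreover, $\sqrt a$ times the Gaussian norm in (1) tends to $c_*$ in probability. Apply (i) and let $\eta\downarrow0$. ∎

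### A.6 Proof of Lemma 5

We combine the variance offset of Leung and Barron (2006) with a leave-one-out bound of the type proved for bagging by Soloff et al. (2024).

Put $\theta=a+n$, $\mu=\mu_{F_1}$ and $\psi_i=\varphi(X_i)-\mu$. Let $T=\mu_{F_{\omega^*}}$, $\bar T=E[T\mid X_{1:n}]$ and $s^2=E|T-\bar T|^2$. With $Z=\mu_{F_N^{pos}}-\mu_{H^*}$, optimality of $\omega^*$ gives, for each fixed $\omega$,
$$|T-\mu|^2\le|\mu_{F_\omega}-\mu|^2+2\Big\langle T-\mu_{F_\omega},\ Z+\frac1\theta\sum_i\psi_i+\frac a\theta(\mu_H-\mu)\Big\rangle.\tag{7}$$
The left side has mean $E|\bar T-\mu|^2+s^2$. The last term in the inner product contributes at most $2aD^2/\theta$. Since $E[Z\mid X_{1:n}]=0$ and $E|Z|^2\le\rho_{\theta,N}^2D^2/2\le D^2/N$, the term $Z$ contributes at most $2sD/\sqrt N$ in mean.

For the middle term, generate each atom by selecting index $i$ with probability $1/\theta$, or a draw from $H$ with probability $a/\theta$. Let $I_i$ indicate that $i$ is never selected. Then $\pi:=EI_i=(1-1/\theta)^N\ge1/4$. The common covariance of distinct $I_i,I_j$ lies in $[-\pi^2,0]$, so their covariance matrix is at most $\pi$ times the identity.

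The vector $\bar T_i=E[T\mid X_{1:n},I_i=1]$ does not depend on $X_i$, and
$$\bar T_i-\bar T=\pi^{-1}E[(T-\bar T)(I_i-\pi)\mid X_{1:n}].$$
The covariance bound, applied to each coordinate of $T$, gives $\sum_iE|\bar T_i-\bar T|^2\le s^2/\pi\le4s^2$. The middle term of (7) therefore has mean
$$\frac2\theta\sum_iE\langle\bar T-\bar T_i,\psi_i\rangle\le\frac{4s}{\theta}\sqrt{\frac{nD^2}2}\le\frac{2\sqrt2\,sD}{\sqrt N}.$$
Finally,
$$\frac{2(1+\sqrt2)sD}{\sqrt N}-s^2\le\frac{(1+\sqrt2)^2D^2}N\le\frac{6D^2}N.$$
Taking the infimum over $\omega$ completes the proof. ∎
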